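\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cube}{\{\pm1\}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\agr}{agr}
\allowdisplaybreaks

\title{Distilled Diffusion Samplers Need $\sqrt d$ Steps\\ Unless They Memorize the Teacher}
\author{Claude}
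\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fastest diffusion samplers are trained for their target: their time steps, solver coefficients or entire update maps are distilled from a pretrained score model, the teacher. Known query lower bounds do not apply to such samplers, because they rely on information that training reveals. We determine the worst-case number of steps of trained samplers up to logarithmic factors. Consider any student with at most $2^{(1-\gamma)d}$ bits of trainable parameters, unlimited training, unlimited computation, and polynomially many parallel teacher calls per step. We construct a distribution on $\cube^d$ for which it needs $\Omega(\gamma\sqrt d/\log^{3/2}d)$ steps, although the teacher and its Jacobian have inverse-polynomial error uniformly over space. With fewer steps the total variation error tends to one, and for fixed $\gamma$ the Wasserstein error is $\Omega(\sqrt d)$. Both exponents are optimal: $\tilde O(\sqrt d)$ steps are known to suffice without training, and $O(2^d)$ bits suffice without any steps. We also show that the obstruction occurs at every teacher size. There are classes of $P$-bit teachers on which a faster student must have at least $P-\mathrm{poly}(d)$ bits.
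\end{abstract}

\section{Introduction}
Diffusion models \citep{ho2020,song2021sde} generate a sample by evaluating a learned score function many times in sequence. Deterministic samplers such as DDIM \citep{song2021ddim} were introduced to shorten this sequence, and much of the convergence theory asks how short it can be. \citet{li2024unified} gave a common analysis of deterministic samplers and obtained $\tilde O(d^2/\epsilon)$ steps, and \citet{li2024sharp} obtained $\tilde O(d/\epsilon)$ for one such sampler. For general samplers, the optimal number of accurate score evaluations is now known to be $\tilde\Theta(\sqrt d)$ \citep{xun2026,chen2026,wang2026}.

These results concern one algorithm that must work for every target. In practice the largest speedups come from training the sampler for the target at hand. One can learn its time grid \citep{sabour2024}, its coefficients \citep{watson2022}, an auxiliary network \citep{zhou2024}, or a new few-step generator \citep{salimans2022,song2023}. The training cost is paid once, and each sample then takes a handful of steps. The existing lower bounds leave open that this is always possible. This leads to the following question:

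\emph{Can training a sampler for its target remove the polynomial dependence of the number of steps on the dimension, and how large must the trained sampler be?}

We show that in the worst case it cannot, unless the sampler is large enough to store essentially the whole model. Our contributions are as follows.
\begin{itemize}
\item We prove that a student with $2^{(1-\gamma)d}$ trainable bits needs $\Omega(\gamma\sqrt d/\log^{3/2}d)$ rounds of teacher calls (Theorem~\ref{thm:main}). The bound holds for deterministic and stochastic samplers, for every training procedure, and with polynomially many calls per round. The teacher is uniformly accurate, so the hardness does not come from errors away from the data.
\item Combining this with the upper bound of \citet{chen2026}, we show that the optimal number of steps is $\tilde\Theta(\sqrt d)$ for every student size from $0$ to $2^{0.99d}$ (Corollary~\ref{cor:tight}). At size $O(2^d)$ it is zero.
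\item We construct classes of $P$-bit teachers, for $P$ ranging from polynomial to exponential in $d$, on which a faster student saves at most $\mathrm{poly}(d)$ bits over copying the teacher (Theorem~\ref{thm:copy}).
\end{itemize}

\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, $d_H$ for Hamming distance, $W_1$ for Wasserstein distance, and $H_2$ for binary entropy in bits. The logarithm $\log$ is natural. The maps $\sign$ and $\tanh$ act coordinatewise, with $\sign(0)=1$. For $I\subseteq[d]$, $x_I$ is the restriction of $x$ to $I$, in increasing order of coordinates. A tilde on $O,\Omega,\Theta$ hides logarithmic factors.

\section{Related Work}
\textbf{Upper Bounds.} Bounds nearly linear in $d$ were proved for stochastic samplers by \citet{benton2024}. Analyses of deterministic samplers usually also assume that the divergence or Jacobian of the score is estimated accurately \citep{li2024unified,li2024sharp}. \citet{anari2025} achieved $\tilde O(\sqrt d)$ expected rounds of parallel queries for bounded targets. \citet{chen2026} and \citet{wang2026} achieved $\tilde O(\sqrt d)$ queries in total for sufficiently accurate scores.

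\noindent\textbf{Lower Bounds.} \citet{xun2026} proved that $\tilde\Omega(\sqrt d)$ queries are necessary, using a random codebook of unknown rate. \citet{chen2026} and \citet{wang2026} determined the dependence on the score error, using mixtures of codebooks of many sizes. \citet{kou2026} proved that $\tilde\Omega(d^{1/3})$ rounds are necessary for near-isotropic targets and $\Omega(d)$ rounds for exponentially anisotropic boxes, building on the block constructions of \citet{karp1988} and \citet{anari2024}. These diffusion bounds use scores that are accurate on average, and samplers with no prior knowledge of the instance. We borrow from them the use of blocks and of codebooks of many sizes. Appendix~\ref{app:compare} gives a closer comparison.

\noindent\textbf{Lower Bounds with Preprocessing.} Trained parameters play the role of advice in cryptography, and we use two ideas from that field. One is salting, which makes a problem resist advice by indexing many independent copies of it \citep{dodis2017,coretti2018}. The other is to control advice through the probability of solving many instances in a row \citep{impagliazzo2010,chung2020}. Our instance is also related in spirit to finding cliques with few probes \citep{feige2020}, although a score query is much more powerful than an edge probe.

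\section{Problem Background}
\subsection{Teachers and Students}
Let $X_0\sim q_0$ take values in $\cube^d$. A linear forward process has marginals $X_t=\alpha_tX_0+\sigma_tZ\sim q_t$, where $Z\sim N(0,I_d)$ is independent of $X_0$. The variance preserving (VP) process has $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. The variance exploding (VE) process has $\alpha_t=1$ and $\sigma_t^2=t$. Since $\|X_0\|$ is constant, Tweedie's formula gives
\begin{equation}\label{eq:tweedie}
\nabla\log q_t(y)=\frac{\alpha_tD(\alpha_ty/\sigma_t^2)-y}{\sigma_t^2},
\qquad
D(\theta)=\frac{\sum_x x\,e^{\langle\theta,x\rangle}q_0(x)}{\sum_x e^{\langle\theta,x\rangle}q_0(x)}.
\end{equation}
Thus one map $D$, the denoiser, contains the scores of all these processes at all noise levels.

\begin{definition}[Teacher]
A Lipschitz map $\hat D:\RR^d\to\RR^d$ is a \emph{$1/Q$-accurate teacher} for $q_0$ if $\|\hat D-D\|\le1/Q$ everywhere and $\|\nabla\hat D-\nabla D\|_2\le1/Q$ almost everywhere.
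\end{definition}

Substituting $\hat D$ in \eqref{eq:tweedie} gives a score estimate with error at most $\alpha_t/(\sigma_t^2Q)$ and divergence error at most $d\alpha_t^2/(\sigma_t^4Q)$. Also $\|\nabla\hat D\|_2\le d+1$, because $\nabla D$ is a covariance matrix on the cube. For $Q$ a large polynomial, such a teacher therefore meets the score, divergence and Lipschitz conditions used in the discrete-time results of \citet{li2024unified}.

\begin{definition}[Student]
An \emph{$(N,Q)$-sampler} draws a random seed and proceeds in $N$ rounds. In each round it chooses at most $Q$ points and receives the values of $\hat D$ at them. It then outputs $\hat X\in\RR^d$. All its choices are arbitrary measurable functions of the seed and the values received in earlier rounds. A \emph{student of size $S$} is a family of $(N,Q)$-samplers indexed by $w\in\{0,1\}^S$.
\end{definition}

Training is any rule that selects $w$, even one that knows $q_0$ and $\hat D$ completely. Deterministic samplers are the special case in which the seed is the initial Gaussian vector. We measure success by a weak criterion, which makes the lower bound stronger. For $\rho\in(0,1/2)$, the \emph{agreement} of a sampler is
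\[
\agr_\rho=\max\ \PP\big(d_H(\sign\hat X,X_0)\le\rho d\big),
\]
where the maximum is over couplings of $\sign\hat X$ with $X_0\sim q_0$.

\subsection{Difficulties in Lower Bounds for Trained Samplers}\label{sec:difficulty}
This subsection is motivation only. A lower bound for untrained samplers can hide a short secret, such as a critical noise level. A student simply stores it. We need an instance in which each new sample requires new sequential work, even after exponentially many samples have been memorized.

The natural attempt is salting. Let the first coordinates hold a uniform label $z$, and let the remaining ones hold an independent hard instance for each $z$. But an accurate denoiser can be used backwards. A query can fix the remaining coordinates and leave the label partly free. The teacher then searches exponentially many labels for one whose instance the query already solves. To prevent this, we let the label determine \emph{which coordinates} carry its instance. A query that is sharp enough to probe those instances then leaves few plausible labels.

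Finally, every value of the denoiser depends on all instances at once. We build the teacher from posterior draws of small combinatorial objects, which we call cores. The likelihood of a draw is monotone in the unseen randomness, so a correlation inequality controls the posterior after any number of queries.

\section{Lower Bounds for Trained Samplers}
Throughout, $Q\ge d\ge2$ and $N$ are integers, $\gamma\in(0,1)$, and $\rho\in(0,1/2)$. We assume that
\begin{equation}\label{eq:standing}
1\le N\le \frac{c\,\gamma\sqrt d}{(\log Q)^{3/2}},\qquad H_2(\rho)=\frac{\gamma^2}{4000},
\end{equation}
where $c>0$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing}. For every student of size $S\le2^{(1-\gamma)d}$, there are a distribution $q_0$ with full support on $\cube^d$ and a $1/Q$-accurate teacher for it such that $\agr_\rho<1/Q$ for every parameter value $w\in\{0,1\}^S$.
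\end{theorem}

\begin{remark}
The target is fixed before $w$ is chosen. For example, let $w$ range over all programs of length $S$, restricted to $N$ rounds of $Q$ calls. The theorem gives a single distribution on which all of them fail. The parameter $\gamma$ may depend on $d$. In particular, for polynomial $Q$, a student that samples every $q_0$ to total variation error $1/4$ in polylogarithmically many steps has size at least $2^{d-\tilde O(\sqrt d)}$.
\end{remark}

One might suspect that the student fails only because the teacher is vastly larger. The next result shows that a small additive deficit is enough.

\begin{theorem}\label{thm:copy}
Assume \eqref{eq:standing}. For every integer $1\le P\le2^{(1-\gamma)d}$, there is a list of $2^P$ distributions on $\cube^d$, each with a $1/Q$-accurate teacher, such that every $(N,Q)$-sampler has $\agr_\rho\ge1/Q$ on fewer than $2^{Q^{26}}$ members of the list. Consequently, a student of size $S$ can be trained to agreement $1/Q$ on at most a fraction $2^{S+Q^{26}-P}$ of the list.
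\end{theorem}

\begin{remark}
Here the student may be designed with full knowledge of the list. Each teacher is specified by $P$ bits, and a student that copies them samples exactly with no calls. For $Q=\mathrm{poly}(d)$, the size needed for $N$-step generation on this list is thus between $P-\mathrm{poly}(d)$ and $P$. We have not optimized the exponent $26$.
\end{remark}

Both theorems are proved in Appendix~\ref{app:main}, using the construction in the next section.

\section{The Hard Instance}
Set
\begin{gather*}
b=\lceil50\log_2Q\rceil,\quad \beta=2^b,\quad K=\Big\lfloor\frac{\gamma}{150}\sqrt{\frac db}\Big\rfloor,\quad R=110Kb,\quad m=\Big\lfloor\frac{\gamma d}{3K}\Big\rfloor,\quad n=Km,\\
F=2^{d-2n},\qquad \eta=Q^{-2},\qquad \varepsilon=Q^{-8},\qquad \tau=Q^{-40}.
\end{gather*}
If $c$ is small enough, \eqref{eq:standing} forces $d$ and $Q$ to exceed any given absolute constant, which we use without further comment. It also gives
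\begin{equation}\label{eq:params}
K\ge8Nb,\qquad \frac{\gamma d}4\le n\le\frac{\gamma d}3,\qquad mn\ge12Rd,\qquad KR\ge\frac{\gamma^2d}{240}.
\end{equation}
The last two bounds follow from $150^2K^2b\le\gamma^2d\le160^2K^2b$ and $mn\ge\gamma^2d^2/(16K)$. In particular $m\ge36R$. Let $\Lambda=[-Q,Q]^d\cap Q^{-4}\mathbb Z^d$, so that $|\Lambda|\le e^{Q^2}$. Let $\nu_\theta$ be the product law on $\cube^d$ proportional to $e^{\langle\theta,x\rangle}$.

\subsection{Frames}
A \emph{frame} $z$ consists of disjoint blocks $I_{z,1},\dots,I_{z,K}\subseteq[d]$ of size $m$, and a sign pattern on the set $I_{z,0}$ of the other $d-n$ coordinates. Frames are the labels of Section~\ref{sec:difficulty}. Let $\mathcal C_z$ be the subcube of points with this sign pattern. Define the surprisal $\iota_\theta(x;I)=-\log_2\nu_\theta\{x':x'_I=x_I\}$ and
\[
\omega_\theta(z)=2^n\nu_\theta(\mathcal C_z),\qquad
\pi_\theta(z)=\nu_\theta\Big\{x:\min_{1\le j\le K}\iota_\theta(x;I_{z,j})<3R\Big\}.
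\]
The first quantity is the weight that the query $\theta$ gives to the frame, and $\omega_0(z)=1/F$. The second measures whether the query is sharp on one of its blocks.

\begin{lemma}\label{lem:frames}
There is an indexed family of $F$ frames with the following properties.
\begin{enumerate}
\item[(i)] Every $x\in\cube^d$ lies in $\mathcal C_z$ for at most $Q^3$ frames $z$.
\item[(ii)] For each $\theta\in\Lambda$ there is a set $\mathcal E_\theta$ of at most $Q^3$ frames such that $\sum_{z\notin\mathcal E_\theta}\omega_\theta(z)\pi_\theta(z)\le\tau Q^3$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:frames}. We fix such a family, and all samplers may know it.

\subsection{The Target Distribution}
A \emph{vertex} is a triple $v=(j,u,r)$, with a block $j\in[K]$, a string $u\in\cube^m$, and an integer $R<r\le2R$. Each frame $z$ has a random graph $G_z$. In it, the vertex $(j,u,r)$ is present with probability $2^{-r}$, and each pair of vertices from different blocks is present with probability $1/\beta$. All these indicator variables are independent, also across frames. Write $G=(G_z)_z$.

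A \emph{transversal} is a possibly empty set $A$ with at most one vertex in each block. There are at most $4^n$ transversals, hence at most $2^d$ pairs $(z,A)$. A transversal is a \emph{clique} of $G_z$ if all its vertices and pairs are present. This has probability
\[
p(A)=\beta^{-\binom{|A|}2}\prod_{(j,u,r)\in A}2^{-r}.
\]
For disjoint $B,T$ whose union is a transversal, write $p(T\mid B)=p(B\cup T)/p(B)$. Given $\theta$ and $z$, put
\[
a(j,u,r)=\frac{\nu_\theta\{x:x_{I_{z,j}}=u\}}R,\qquad a(A)=\prod_{v\in A}a(v),\qquad W(A)=\frac{a(A)}{p(A)}.
\]
We suppress the dependence of these and derived quantities on $(\theta,z)$. The weights $a(v)$ sum to one in each block, so $\sum_Aa(A)=2^K$.

Let $\mathcal C_{z,A}$ be the set of $x\in\mathcal C_z$ with $x_{I_{z,j}}=u$ for all $(j,u,r)\in A$. For each $\theta$, consider the mixture with the following components and unnormalized weights:
\begin{equation}\label{eq:mixture}
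\begin{array}{lll}
\bot: & \text{law }\nu_\theta, & \text{weight }\eta2^K;\\[2pt]
(z,A),\ A\text{ a clique of }G_z: & \text{law }\nu_\theta(\cdot\mid\mathcal C_{z,A}), & \text{weight }\omega_\theta(z)W(A).
\end{array}
\end{equation}
\emph{The target $q_0$ is this mixture at $\theta=0$.} Tilting by $\nu_\theta/\nu_0$ multiplies the weight of $(z,A)$ by $\nu_\theta(\mathcal C_{z,A})/\nu_0(\mathcal C_{z,A})$ and leaves that of $\bot$ unchanged. Hence the mixture at $\theta$ is proportional to $e^{\langle\theta,x\rangle}q_0(x)$, and its mean is $D(\theta)$. Write $\mu_\theta(z,A)$ for the mean of $\nu_\theta(\cdot\mid\mathcal C_{z,A})$.

\subsection{Cores and the Teacher}
Fix $\theta$ and $z$. The \emph{height} of $v=(j,u,r)$ is $h(v)=\log_\beta(2^{-r}/a(v))$. If $x_{I_{z,j}}=u$, then
\begin{equation}\label{eq:height}
h(v)=\frac{\iota_\theta(x;I_{z,j})+\log_2R-r}{b},\qquad\text{and}\qquad
\log_\beta W(A)=\binom{|A|}2-\sum_{v\in A}h(v).
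\end{equation}
A transversal $B$ is a \emph{core} if $h(v)<|B|$ for all $v\in B$. The empty set is a core. The union of all cores contained in a transversal $A$ is again a core, denoted by $\core(A)$.

For any transversal $B$, let $\cL(B)$ consist of the transversals $T$ on the blocks unused by $B$ such that every nonempty $T'\subseteq T$ has a vertex of height at least $|B|+|T'|$. This family contains $\emptyset$ and is closed under taking subsets. If $B$ is a core and $T$ is a transversal on the unused blocks, the definitions give
\begin{equation}\label{eq:decomp}
\core(B\cup T)=B\quad\Longleftrightarrow\quad T\in\cL(B).
\end{equation}
Set
\[
Y(B)=\sum_{T\in\cL(B)}a(T),\qquad M(B)=W(B)Y(B).
\]
Given that a core $B$ is a clique, $M(B)$ is the expected total weight $W$ of the cliques with core $B$. Define a law $\mathsf P_\theta$, depending on $G$, on $\bot$ and the pairs $(z,B)$ with $B$ a core:
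\begin{equation}\label{eq:draw}
\mathsf P_\theta(\bot)=\frac{\eta2^K}{Z_\theta},\qquad
\mathsf P_\theta(z,B)=\frac{\omega_\theta(z)M(B)\,\ind\{B\text{ is a clique of }G_z\}}{Z_\theta}.
\end{equation}
The normalizing constant $Z_\theta$ is a nondecreasing function of $G$. To each outcome attach the vector
\[
\bar\mu_\theta(\bot)=\tanh\theta,\qquad
\bar\mu_\theta(z,B)=\frac1{Y(B)}\sum_{T\in\cL(B)}a(T)\,\mu_\theta(z,B\cup T).
\]
These vectors lie in $[-1,1]^d$ and do not depend on $G$.

Given $G$, form a \emph{table} of independent entries, with $Q^{19}$ draws from $\mathsf P_\theta$ for each $\theta\in\Lambda$. At $\theta\in\Lambda$, let $\hat D(\theta)$ be the average of $\bar\mu_\theta$ over its entries. Extend $\hat D$ to $[-Q,Q]^d$ by affine interpolation on the standard triangulation, in which each simplex is spanned by a monotone path of $d$ edges across a grid cell. Extend it to $\RR^d$ by clipping each coordinate of the argument to $[-Q,Q]$. Any value of $\hat D$ is then a fixed function of the entries at $d+1$ grid points. An \emph{instance} consists of $G$ and the table.

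\subsection{Main Properties of the Instance}
\begin{proposition}\label{prop:regular}
With probability greater than $1/2$, the instance is \emph{regular}, meaning that:
\begin{enumerate}
\item[(i)] $\hat D$ is a $1/Q$-accurate teacher for $q_0$;
\item[(ii)] in the mixture \eqref{eq:mixture} at $\theta=0$, each frame has probability at most $2/F$, and $\bot$ and the components with $|A|<K/4$ have total probability at most $3Q^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:hard}
For every $(N,Q)$-sampler and every integer $1\le P\le2^{(1-\gamma)d}$,
\[
\PP\Big(\text{the instance is regular and }\agr_\rho\ge\frac1{2Q}\Big)\le4^{-P}.
\]
\end{proposition}

The proofs are in Appendices~\ref{app:regular} and~\ref{app:hard}, respectively. The idea behind the second is as follows. A typical sample encodes a clique of size at least $K/4$ in a frame that has not been visited before. With high probability, a round of queries enlarges the known cliques of such frames by at most $b$ vertices, whatever has been learned about other frames. The resulting probability bound can be doubly exponentially small in $d$, which permits a union bound over all trained parameters.

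\section{Application to Specific Forward Processes and Samplers}
\subsection{VP and VE Processes with Early Stopping}
Convergence guarantees usually compare the output with $X_\delta$ for a small time $\delta$. The lower bound holds even when $\delta$ does not decrease with $d$.

\begin{corollary}\label{cor:metrics}
In Theorem~\ref{thm:main}, suppose that $(1-\alpha_\delta)^2+\sigma_\delta^2\le\rho/4$. Then, for every $w$,
\[
\TV(\hat X,X_\delta)\ge1-\frac1Q-e^{-d/2},\qquad W_1(\hat X,X_\delta)\ge\frac14\sqrt{\rho d}.
\]
\end{corollary}

For the VE process, let $N^*(d,S)$ be the least $N$ for which some student of size $S$ has the following property: for every $q_0$ on $\cube^d$ and every $1/Q$-accurate teacher, some $w$ achieves $\TV(\hat X,X_\delta)\le1/100$.

\begin{corollary}\label{cor:tight}
Fix $\gamma\in(0,1)$, $\delta\in(0,\rho/4]$ and an integer $k\ge1$, and let $Q=d^k$. There are constants $c_1,c_2>0$ such that, for all large $d$ and all $0\le S\le2^{(1-\gamma)d}$,
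\[
\frac{c_1\sqrt d}{\log^{3/2}d}\le N^*(d,S)\le c_2\sqrt d\,\log^6d.
\]
Moreover, $N^*(d,S)=0$ for $S\ge101\cdot2^d$.
\end{corollary}

The upper bound in the display is due to \citet{chen2026} and uses neither training nor parallel calls. Both corollaries are proved in Appendix~\ref{app:main}.

\subsection{Samplers Covered by the Bound}
\begin{remark}
DDIM, exponential integrators and higher-order solvers with learned grids or coefficients are students. So are parallel Picard and speculative schemes with learned draft models, and generators that mix their own network evaluations with teacher calls. Only teacher calls are charged. A distilled generator that never calls the teacher is the special case in which all rounds are empty.
\end{remark}

\begin{remark}
The bound also applies to masked diffusion and any-order autoregressive models. Their conditional means are limits of $D(\theta)$ as the observed coordinates of $\theta$ tend to $\pm\infty$ and the others stay at $0$. Our teacher clips its argument, so one call returns these limits to accuracy $1/Q$.
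\end{remark}

\section{Conclusion}
In the worst case, training does not improve the exponent of $\sqrt d$ in the step complexity of diffusion sampling. This remains true with parallel calls, a uniformly accurate teacher and a student of size $2^{0.99d}$. An explanation of few-step generation must therefore use structure in the data or the teacher, or a student about as large as the teacher.

\noindent\textbf{Limitation and Future Work.} First, the bounds are information-theoretic. We do not claim that our teachers can be evaluated efficiently, and we say nothing about a student that copies all of the teacher's weights. A depth lower bound in that setting would be a statement of circuit complexity. Second, the teacher's error is an arbitrary inverse polynomial but is not zero, so exact scores with infinite precision are not covered. Third, the logarithmic factors are not tight, and the optimal number of steps is open when $d-\log_2S=o(d)$.

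\appendix

\section{Comparison with Xun and Price (2026) and Kou and Wang (2026)}\label{app:compare}
The argument of \citet{xun2026} charges the sampler for finding an informative noise level. That level can be specified with $O(\log d)$ bits, and all candidate levels can be tried in one parallel round. The argument therefore does not constrain either trained or parallel samplers.

In the near-isotropic instance of \citet{kou2026}, the target is a product over blocks. The dependence between rounds comes from the score estimate, which withholds information about a block until the query passes tests on the earlier blocks. One stored codeword per block, at most $d$ bits in all, lets a sampler pass those tests. In their box instance, a student can store the hidden interval labels outright.

In our instance the dependence belongs to the target, so it survives a uniformly accurate teacher. It is also repeated independently in exponentially many frames, so it survives training. Even at $S=0$, Theorem~\ref{thm:main} gives round exponent $1/2$ for Gaussian mixtures centered on the cube, compared with their $1/3$. We do not prove that our targets are near-isotropic.

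\section{Proof of Theorems \ref{thm:main} and \ref{thm:copy} and the Corollaries}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $S\ge1$. Apply Proposition~\ref{prop:hard} with $P=S$ to each of the $2^S$ samplers. The probability that the instance is regular and one of them has agreement at least $1/(2Q)$ is at most $2^{-S}\le1/2$. By Proposition~\ref{prop:regular}, some regular instance lies outside this event. The component $\bot$ gives $q_0$ full support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copy}]
We first reduce to finitely many samplers. Implement each teacher call by reading the relevant table entries in a fixed order. A run then reads at most $NQ(d+1)Q^{19}\le Q^{22}$ entries. A \emph{path} is a sequence of at most $Q^{22}$ pairs (entry, value), followed by a vector $y\in\cube^d$. There are at most $e^{Q^2}Q^{19}$ entries and $2^d+1$ values, so the number $J$ of paths is at most $2^{Q^{25}}$.

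Given a sampler, assign to each path the probability over the seed that the sampler, when fed those values, reads exactly those entries and outputs a vector of sign $y$. For any table, $\PP(\sign\hat X=y)$ is the sum of these numbers over the paths that end in $y$ and agree with the table. Call two samplers equivalent if their numbers coincide after rounding down to multiples of $1/(2QJ)$. On every instance, equivalent samplers have laws of $\sign\hat X$ within total variation $1/(2Q)$, and hence agreements within $1/(2Q)$. There are at most $(2QJ+1)^J$ classes. Choose a representative of each.

Now draw $2^P$ independent instances, each conditioned to be regular. By Propositions~\ref{prop:regular} and~\ref{prop:hard}, a fixed representative has agreement at least $1/(2Q)$ on any one of them with probability at most $2\cdot4^{-P}\le2^{-P}$. The probability that this happens on at least $u=2^{Q^{26}}$ of them is at most $\binom{2^P}u2^{-Pu}\le1/u!$. Since $u!\ge2^{u-1}>(2QJ+1)^J$, there is a list on which it happens for no representative. This list has the required property.
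\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metrics}]
Each sign error contributes at least one to $\|\hat X-X_0\|^2$. Thus $\PP(\|\hat X-X_0\|^2\le\rho d)<1/Q$ under every coupling. Given $X_0$, the variable $\|X_\delta-X_0\|$ is a $\sigma_\delta$-Lipschitz function of $Z$ with mean at most $\sqrt{\rho d}/2$. By Gaussian concentration it exceeds $\sqrt{\rho d}$ with probability at most $e^{-d/2}$. Any coupling of $\hat X$ and $X_\delta$ extends to include $X_0$. It therefore satisfies
\[
\PP(\hat X=X_\delta)\le\frac1Q+e^{-d/2},\qquad
\EE\|\hat X-X_\delta\|\ge\Big(1-\frac1Q-\frac12\Big)\sqrt{\rho d}\ge\frac14\sqrt{\rho d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The lower bound follows from Corollary~\ref{cor:metrics}. For the upper bound, apply Theorem~\ref{thm:upper} with $\lambda=d^{-1/2}$ and $\epsilon=1/200$. By \eqref{eq:tweedie}, $\epsilon_{\rm sc}\le1/(Q\sqrt\delta)$. The sampler makes $O(\sqrt d\log^6d)$ calls and has error $1/200+O(d^{1/4}\log^3d/Q)\le1/100$.

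For the last claim, round $q_0$ to a probability vector with entries in $(100\cdot2^d)^{-1}\mathbb Z$, at total variation cost at most $1/200$. There are at most $2^{101\cdot2^d}$ such vectors. The student stores one, samples from it and adds Gaussian noise.
\end{proof}

\section{Proof of Proposition \ref{prop:hard}}\label{app:hard}
Draw one instance and run the sampler on it $P$ times with independent seeds. As above, each run reads at most $Q^{22}$ table entries, one at a time. We call the values read \emph{answers}.

At the end of each run we also record a witness, if one exists. A frame is \emph{old} during a run if it occurred in an answer or a recorded witness of an earlier run. Otherwise it is \emph{fresh}, and it remains so for the whole run. A \emph{witness} is a pair $(z,A)$ such that $z$ is fresh, $A$ is a clique of $G_z$, $|A|\ge K/4$, and $\mathcal C_{z,A}$ contains a point within Hamming distance $\rho d$ of $\sign\hat X$. We record a uniformly random witness, or the fact that there is none.

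The \emph{history} at a given moment consists of the seeds, answers and witness records so far. A vertex or pair variable of $G_z$ is \emph{exposed} if it lies within the clique of an answer or recorded witness with frame $z$. For fresh $z$, let $V_z$ be the set of vertices in the answers with frame $z$ so far. Until the witness of the current run is recorded, no variable of $G_z$ involving a vertex outside $V_z$ is exposed.

We use three lemmas. The first holds regardless of the length of the history.

\begin{lemma}\label{lem:posterior}
Given the history, the probability that a specified set of unexposed variables are all present is at most its prior probability.
\end{lemma}

\begin{lemma}\label{lem:onedraw}
Condition on the history at the start of a round. Let $z$ be fresh, and let $C$ be empty or the clique of an earlier answer with frame $z$. For any unread entry, the probability that its value is some $(z,B)$ with $B\cap V_z\subseteq C$ and $|B\setminus V_z|>b$ is at most $1/\beta$.
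\end{lemma}

\begin{lemma}\label{lem:onerun}
Given the history of the earlier runs, a run has a witness with probability at most $Q^{-3}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $E$ be the event in the proposition. Condition on an instance in $E$ and on the earlier runs. There are at most $2PQ^{22}$ old frames, and $P\le2^{d-3n}=2^{-n}F$. By regularity, their total probability in the mixture at $\theta=0$ is at most $4Q^{22}2^{-n}\le Q^{-2}$.

The next output has the sampler's usual law on this instance. Couple it optimally with $X_0$, and extend the coupling to the mixture component of $X_0$. That component is a witness with probability at least $1/(2Q)-4Q^{-2}\ge1/(4Q)$. Hence all $P$ runs have witnesses with probability at least $\PP(E)(4Q)^{-P}$.

By Lemma~\ref{lem:onerun}, the same probability is at most $Q^{-3P}$. Therefore $\PP(E)\le(4/Q^2)^P\le4^{-P}$.
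\end{proof}

\subsection{Proof of Lemma \ref{lem:posterior}}
Fix the seeds. The earlier history determines which entry is read next. At the end of a run, it also determines which pairs $(z,A)$ would be witnesses if they were cliques. The probability of a history given $G$ is thus a product of factors of the following kinds.
\begin{itemize}
\item An entry read before contributes $1$.
\item By \eqref{eq:draw}, a new entry contributes a constant times $1/Z_\theta$ or $\ind\{B\text{ is a clique of }G_z\}/Z_\theta$.
\item A witness record contributes $\ind\{A\text{ is a clique of }G_z\}/\max\{1,\#\text{witnesses}\}$, or else the indicator that there is no witness.
\end{itemize}
Both $Z_\theta$ and the number of witnesses are nondecreasing in $G$. So the product is the indicator that all exposed variables are present, times a nonincreasing function of $G$. The conditional law of the unexposed variables therefore has a nonincreasing density with respect to their product prior. Lemma~\ref{lem:harris} gives the claim. \qed

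\subsection{Proof of Lemma \ref{lem:onedraw}}
Let $\theta$ be the grid point of the entry. We use the deterministic Lemmas~\ref{lem:cores} and~\ref{lem:subsets} from Appendix~\ref{app:cores}. Put $M_*=\max_{B_0\subseteq C}M(B_0)$. Every subset of $C$ is a clique of $G_z$, and $M(\core(B_0))\ge M(B_0)$ by Lemma~\ref{lem:cores}(iv). Hence $Z_\theta\ge\omega_\theta(z)M_*$.

Consider a core $B=B_0\cup T$, where $B_0=B\cap V_z\subseteq C$ and $T=B\setminus V_z$ has size $t\ge1$. Set
\[
k=|B_0|+t,\qquad \xi=\frac{W(B)}{W(B_0)}=\frac{a(T)}{p(T\mid B_0)},\qquad s=\frac1{t\log\beta}\le\frac12.
\]
By Lemma~\ref{lem:cores}(iii), $M(B)\le\xi M(B_0)$. By Lemma~\ref{lem:posterior}, $B$ is a clique with conditional probability at most $p(T\mid B_0)$. Given $G$ and the history, the unread entry has law $\mathsf P_\theta$. Using $\min\{1,y\}\le y^{1-s}$ and $M(B_0)\le M_*$, we bound the conditional probability of the value $(z,B)$ by
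\begin{equation}\label{eq:oneB}
p(T\mid B_0)\min\Big\{1,\frac{\xi M(B_0)}{M_*}\Big\}
\le a(T)\,\xi^{-s}\Big(\frac{M(B_0)}{M_*}\Big)^{1/2}.
\end{equation}
By \eqref{eq:height}, $\log_\beta\xi=\sum_{v\in T}(k-h(v))-t(t+1)/2$. Thus
\[
a(T)\,\xi^{-s}=e^{(t+1)/2}\prod_{v\in T}a(v)e^{-(k-h(v))/t}.
\]
Every $v\in T$ has $h(v)<k$, because $B$ is a core. Splitting the heights into unit intervals and using Lemma~\ref{lem:cores}(i),
\[
\sum_{v:\,h(v)<k}a(v)e^{-(k-h(v))/t}\le\frac1{110}\sum_{i\ge0}e^{-i/t}\le\frac{t+1}{110}\le\frac t{55}.
\]
For fixed $B_0$ and $t$, it follows that
\[
\sum_Ta(T)\,\xi^{-s}\le\frac{e^t(t/55)^t}{t!}\le\Big(\frac{e^2}{55}\Big)^t\le e^{-2t}.
\]
Now sum \eqref{eq:oneB} over $B_0\subseteq C$ using Lemma~\ref{lem:subsets}, and over $t>b$. The result is at most $2(K+1)\sum_{t>b}e^{-2t}\le K\beta^{-2}\le1/\beta$. \qed

\subsection{Proof of Lemma \ref{lem:onerun}}
All probabilities below are conditional on the earlier runs. We bound three bad events and show that, outside them, there is no witness.

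\noindent\textbf{Accidental Pairs.} Suppose an answer $(z,B)$ with $z$ fresh is read, and let $V_z$ be taken just before it. An \emph{accident} occurs if a pair between $B\setminus V_z$ and $V_z\setminus B$ is present. These pairs are still unexposed just after the answer. A run gives rise to at most $(KQ^{22})^2\le Q^{46}$ such pairs. By Lemma~\ref{lem:posterior}, the probability of an accident is at most $Q^{46}/\beta\le Q^{-4}$.

If there is no accident, the following holds at all times during the run:
\begin{equation}\label{eq:contained}
\text{for fresh $z$, every nonempty clique of $G_z$ inside $V_z$ lies in one answer with frame $z$.}
\end{equation}
Indeed, consider the answer $(z,B)$ at which the last vertex of the clique first appeared. Any vertex of the clique outside $B$ would form an accidental pair with it.

\noindent\textbf{Jumps.} Condition on the history at the start of a round, which determines the entries read in that round. Take the sets $V_z$ at this moment. An unread entry at $\theta$, with value $(z,B)$ and $z$ fresh, is a \emph{jump} in either of the following cases.
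\begin{enumerate}
\item[(a)] We have $B\cap V_z\subseteq C$ and $|B\setminus V_z|>b$, where either $(z,C)$ is an answer from an earlier round, or $z\in\mathcal E_\theta$ and $C=\emptyset$.
\item[(b)] The frame $z$ has not occurred before this round, $z\notin\mathcal E_\theta$, and $B\ne\emptyset$.
\end{enumerate}
Answers with fresh frames all belong to the current run. By Lemma~\ref{lem:onedraw}, case (a) therefore has probability at most $(Q^{22}+Q^3)/\beta\le2Q^{-28}$.

In case (b), no variable of $G_z$ is exposed. Use Lemma~\ref{lem:posterior}, the bound $Z_\theta\ge\eta2^K$, and \eqref{eq:decomp}. For fixed $z$, the probability is at most
\[
\frac{\omega_\theta(z)}{\eta2^K}\sum_{\text{cores }B\ne\emptyset}a(B)Y(B)
=\frac{\omega_\theta(z)}\eta\sum_{A:\,\core(A)\ne\emptyset}\frac{a(A)}{2^K}
\le\frac{\omega_\theta(z)\pi_\theta(z)}\eta.
\]
To see the last step, generate $A$ with probability $a(A)/2^K$ as follows: draw $x\sim\nu_\theta$, keep each block with probability $1/2$, and give it the string $x_{I_{z,j}}$ and a uniform $r$. A nonempty core has a vertex of height less than $K$. By \eqref{eq:height}, that block has surprisal less than $2R+Kb\le3R$.

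By Lemma~\ref{lem:frames}(ii), case (b) has total probability at most $\tau Q^3/\eta=Q^{-35}$. Summing over at most $Q^{22}$ entries, the run reads a jump with probability at most $3Q^{-6}$.

Suppose there is no accident and no jump. We claim that, after $i$ rounds, every answer with a fresh frame has at most $ib$ vertices. Consider such an answer $(z,B)$ in round $i$. If its entry was read before this round, it was read in this run, and the claim follows by induction. Otherwise, if $z$ occurred in an earlier round, then \eqref{eq:contained} and (a) give $|B|\le(i-1)b+b$. If $z$ did not occur earlier, then (a) and (b) give $|B|\le b$. This proves the claim. By \eqref{eq:contained} and \eqref{eq:params}, at the end of the run every clique inside $V_z$ has size at most $Nb\le K/8$. So any witness $(z,A)$ has at least $K/8$ vertices outside $V_z$.

\noindent\textbf{Unseen Vertices.} Condition on the history just before the witness is recorded. The Hamming ball of radius $\rho d$ around $\sign\hat X$ has at most $2^{dH_2(\rho)}\le2^{KR/16}$ points, by \eqref{eq:standing} and \eqref{eq:params}. Each point $x$ lies in $\mathcal C_z$ for at most $Q^3$ frames. Given $x$, $z$ and a block, the vertices whose string matches $x$ have total prior probability $\sum_r2^{-r}\le2^{-R}$. Take a union bound over $x$, $z$, a set of $\lceil K/8\rceil$ blocks, and one matching vertex outside $V_z$ in each. By Lemma~\ref{lem:posterior}, a witness with at least $K/8$ vertices outside $V_z$ exists with probability at most
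\[
2^{KR/16}\cdot Q^3\cdot2^K\cdot2^{-KR/8}\le Q^32^{-K}\le Q^{-5}.
\]
The three bounds sum to $Q^{-4}+3Q^{-6}+Q^{-5}\le Q^{-3}$. \qed

\section{Properties of Cores}\label{app:cores}
The statements in this section hold for every $\theta$ and $z$, and do not involve $G$.

\begin{lemma}\label{lem:cores}
Let $B$ be a transversal.
\begin{enumerate}
\item[(i)] For every real $y$, $\sum_{v:\,y\le h(v)<y+1}a(v)\le1/110$.
\item[(ii)] If $T\in\cL(B)$, then $W(B\cup T)\le\beta^{-|T|}W(B)$.
\item[(iii)] If $v$ is in a block unused by $B$, then $Y(B\cup\{v\})\le Y(B)\le4K\,Y(B\cup\{v\})$.
\item[(iv)] $M(B)\le M(\core(B))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a fixed block and string, \eqref{eq:height} shows that at most $b$ of the $R$ values of $r$ give a height in the interval. The sum is at most $Kb/R=1/110$.

(ii) If $T\ne\emptyset$, choose $v\in T$ with $h(v)\ge|B|+|T|$. Then
\[
\frac{W(B\cup T)}{W((B\cup T)\setminus\{v\})}=\beta^{|B|+|T|-1-h(v)}\le\beta^{-1}.
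\]
Since $T\setminus\{v\}\in\cL(B)$, induction finishes the proof.

(iii) The first inequality holds because $\cL(B\cup\{v\})\subseteq\cL(B)$. For the second, take $T\in\cL(B)$. Delete a vertex $v_0$ of least height, if $T$ is nonempty. Then delete the vertex in the block of $v$, if there is one. Call the result $T^\circ$. For nonempty $T'\subseteq T^\circ$, the largest height in $T'\cup\{v_0\}$ is at least $|B|+|T'|+1$ and is attained in $T'$. So $T^\circ\in\cL(B\cup\{v\})$. The total weight $a(T)$ of the preimages of $T^\circ$ is at most $2(1+K)a(T^\circ)\le4Ka(T^\circ)$.

(iv) By \eqref{eq:decomp} and (ii), $W(B)\le W(\core(B))$. By (iii), $Y(B)\le Y(\core(B))$.
\end{proof}

The next lemma says that no query can spread its weight over many subsets of one clique.

\begin{lemma}\label{lem:subsets}
Let $C$ be a transversal and $M_*=\max_{B\subseteq C}M(B)$. Then
\[
\sum_{B\subseteq C}\Big(\frac{M(B)}{M_*}\Big)^{1/2}\le2(K+1).
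\]
\end{lemma}
\begin{proof}
Fix $k\le|C|$, and let $B'$ maximize $M$ among the $k$-subsets of $C$. Let $B$ be another $k$-subset, with $|B\setminus B'|=i$. Since $\binom{k+i}2+\binom{k-i}2-2\binom k2=i^2$, we have
\[
W(B)W(B')=\beta^{-i^2}W(B\cap B')W(B\cup B').
\]
Lemma~\ref{lem:cores}(iii) gives $Y(B)\le Y(B\cap B')$ and $Y(B')\le(4K)^iY(B\cup B')$. Hence
\[
M(B)^2\le M(B)M(B')\le(4K/\beta)^iM_*^2.
\]
There are at most $K^{2i}$ such sets $B$. The $k$-subsets thus contribute at most $\sum_{i\ge0}\big(K^2(4K/\beta)^{1/4}\big)^i\le2$, because $\beta\ge64K^9$. Summing over $k$ proves the lemma.
\end{proof}

\section{Proof of Proposition \ref{prop:regular}}\label{app:regular}
We first show that the part of a clique outside its core averages out. Fix $\theta$, $z$ and a core $B$. For $T\in\cL(B)$, let $\chi_T$ indicate that all vertices of $T$, and all pairs in $B\cup T$ that meet $T$, are present in $G_z$. Then $\EE\chi_T=p(T\mid B)$. For $f:\cL(B)\to[0,1]$, define
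\[
\Gamma_f=\sum_{T\in\cL(B)}c_T\chi_T,\qquad c_T=\frac{f(T)a(T)}{p(T\mid B)}.
\]

\begin{lemma}\label{lem:conc}
$\PP\big(|\Gamma_f-\EE\Gamma_f|>\varepsilon Y(B)\big)\le2\exp\big(-\varepsilon^2\beta/(32K)\big)$.
\end{lemma}
\begin{proof}
We use the moment method of \citet{janson2004} for the upper tail and the argument of \citet{janson1990} for the lower tail. Write $\Gamma=\Gamma_f$, $Y=Y(B)$ and $g=\EE\Gamma\le Y$.

Let $U$ be a union of members $T_1,\dots,T_i$ of $\cL(B)$, with $|U|\le\beta$. Condition on $\chi_{T_1}=\dots=\chi_{T_i}=1$. For $T\in\cL(B)$, the variables involving a vertex of $T\setminus U$ are unaffected. So terms with $T\cap U=\emptyset$ keep their means. In general, with $T_0=T\cap U$, the conditional mean of $c_T\chi_T$ is at most
\[
\frac{a(T)}{p(T_0\mid B)}=a(T\setminus U)\frac{W(B\cup T_0)}{W(B)}\le a(T\setminus U)\,\beta^{-|T_0|},
\]
by Lemma~\ref{lem:cores}(ii). Since $T\setminus U\in\cL(B)$, we obtain
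\begin{equation}\label{eq:overlap}
\EE\Big[\sum_{T:\,T\cap U\ne\emptyset}c_T\chi_T\,\Big|\,\chi_{T_1}=\dots=\chi_{T_i}=1\Big]
\le Y\big((1+1/\beta)^{|U|}-1\big)\le\frac{2|U|Y}\beta.
\end{equation}

\noindent\textbf{Upper Tail.} Let $k=\lfloor\varepsilon\beta/(4K)\rfloor\ge\varepsilon\beta/(8K)$. Expand $\Gamma^k$ and apply \eqref{eq:overlap} to one factor at a time. This gives $\EE\Gamma^k\le(g+2kKY/\beta)^k\le(g+\varepsilon Y/2)^k$. By Markov's inequality,
\[
\PP(\Gamma>g+\varepsilon Y)\le(1-\varepsilon/4)^k\le e^{-\varepsilon^2\beta/(32K)}.
\]

\noindent\textbf{Lower Tail.} Let $\psi(s)=\EE e^{-s\Gamma}$ for $s\ge0$. For each $T$, write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ collects the terms that share a vertex with $T$. Then $\Gamma''$ is independent of $\chi_T$. Lemma~\ref{lem:harris}, Jensen's inequality and \eqref{eq:overlap} give
\[
\EE[e^{-s\Gamma}\mid\chi_T=1]\ge\EE[e^{-s\Gamma'}\mid\chi_T=1]\,\EE e^{-s\Gamma''}\ge e^{-2sKY/\beta}\psi(s).
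\]
Multiplying by $c_T\EE\chi_T$ and summing yields $-\psi'(s)/\psi(s)\ge g-2sKY^2/\beta$. Hence $\log\psi(s)\le-sg+s^2KY^2/\beta$. Markov's inequality with $s=\varepsilon\beta/(2KY)$ gives $\PP(\Gamma<g-\varepsilon Y)\le e^{-\varepsilon^2\beta/(4K)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Apply Lemma~\ref{lem:conc} to every $\theta\in\Lambda$, every pair $(z,B)$ with $B$ a core, and the $d+2$ functions
\[
f=1,\qquad f=\ind\{|T|<K/4\},\qquad f=\tfrac12\big(1+\mu_\theta(z,B\cup T)_i\big)\quad(i\in[d]).
\]
There are at most $e^{Q^2}2^d(d+2)$ cases, and $\varepsilon^2\beta/K\ge Q^{33}$. Next, let $\bar D(\theta)$ be the mean of $\bar\mu_\theta$ under $\mathsf P_\theta$. By Hoeffding's inequality, $|\hat D_i(\theta)-\bar D_i(\theta)|>\varepsilon$ has probability at most $2e^{-Q^3/2}$ for each $\theta\in\Lambda$ and $i\in[d]$. With probability greater than $1/2$, none of these deviations occurs. We work on this event.

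\noindent\textbf{Weights of the Components.} At $\theta=0$, all heights are at least $(m-2R)/b\ge K$. So $\emptyset$ is the only core, $\cL(\emptyset)$ contains every transversal, and $Y(\emptyset)=2^K$. Each frame has total weight between $(1-\varepsilon)2^K/F$ and $(1+\varepsilon)2^K/F$, and hence probability at most $2/F$. The probability of $\bot$ is at most $2\eta$. Under the weights $a(A)/2^K$, the size $|A|$ is $\mathrm{Binomial}(K,1/2)$. The cliques with $|A|<K/4$ therefore have probability at most $(e^{-K/8}+\varepsilon)/(1-\varepsilon)\le Q^{-2}$. This proves (ii).

\noindent\textbf{Accuracy on the Grid.} Group the cliques in \eqref{eq:mixture} by their cores, using \eqref{eq:decomp}. If a core $B$ is a clique of $G_z$, its group has weight $\omega_\theta(z)W(B)\Gamma_1$. So the total weight of the mixture is within $\varepsilon Z_\theta$ of $Z_\theta$. Similarly, the unnormalized integral of $(1+x_i)/2$ is within $\varepsilon Z_\theta$ of $Z_\theta(1+\bar D_i(\theta))/2$. Their ratio is $(1+D_i(\theta))/2\in[0,1]$. It follows that $|D_i-\bar D_i|\le4\varepsilon$, and so $|\hat D_i-D_i|\le5\varepsilon$, on $\Lambda$.

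\noindent\textbf{Accuracy in the Box.} The first and second partial derivatives of $D_i$ are second and third central moments of sign variables. They are bounded in absolute value by $1$ and $8$, respectively. On each simplex, $\partial_j\hat D_i$ is a difference quotient along an edge of length $\Delta=Q^{-4}$ in direction $j$. Hence, on each simplex,
\[
|\hat D_i-D_i|\le5\varepsilon+d\Delta,\qquad|\partial_j\hat D_i-\partial_jD_i|\le10\varepsilon/\Delta+8d\Delta.
\]
Both bounds are at most $9Q^{-3}$.

\noindent\textbf{Accuracy outside the Box.} By \eqref{eq:mixture}, $q_0(x)$ is proportional to
\[
\eta2^K+2^n\sum_{(z,A):\,x\in\mathcal C_{z,A}}\frac{\ind\{A\text{ is a clique of }G_z\}}{R^{|A|}\,p(A)}.
\]
At most $Q^3$ frames contribute. For each of them, the factors $R^{-|A|}$ sum to at most $2^K$, and $1/p(A)\le2^{3RK}\le2^n$. Thus $\max q_0/\min q_0\le1+Q^54^n\le Q^62^d$.

Let $\theta'$ be the clipped version of $\theta$, and let $I=\{j:|\theta_j|>Q\}$. Compare points that differ in one coordinate of $I$. This shows that, under the tilt of $q_0$ by either $\theta$ or $\theta'$, the event $x_I=\sign\theta_I$ fails with probability at most
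\[
\zeta=dQ^62^de^{-2Q}\le Q^{-4}.
\]
The two tilted laws agree conditionally on this event, so their total variation distance is at most $\zeta$. Their means and covariances therefore differ entrywise by at most $6\zeta$. For $j\in I$ we have $\partial_j\hat D_i(\theta)=0$ and $|\partial_jD_i(\theta)|\le4\zeta$. For $j\notin I$ and almost every $\theta$, the derivative $\partial_j\hat D_i(\theta)$ equals its value on a simplex containing $\theta'$.

All entries of $\hat D-D$, and almost everywhere those of $\nabla\hat D-\nabla D$, are thus at most $9Q^{-3}+6\zeta\le Q^{-2}$ in absolute value. Since $d\le Q$, this proves (i).
\end{proof}

\section{Proof of Lemma \ref{lem:frames}}\label{app:frames}
Choose $F$ frames independently, with uniformly random blocks and sign patterns. A sum of independent $[0,1]$-valued variables with total mean at most one exceeds $Q^3$ with probability at most $e^{2-Q^3}$. We apply this to the $2^d+|\Lambda|$ sums
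\[
\sum_z\ind\{x\in\mathcal C_z\}\quad(x\in\cube^d),\qquad
\sum_z\min\Big\{\frac{\omega_\theta(z)\pi_\theta(z)}\tau,1\Big\}\quad(\theta\in\Lambda).
\]
If all of them are at most $Q^3$, the lemma holds with $\mathcal E_\theta=\{z:\omega_\theta(z)\pi_\theta(z)\ge\tau\}$. The first sums have mean $2^{-n}$. It remains to show that $F\,\EE\min\{\omega_\theta\pi_\theta,\tau\}\le\tau$ for one random frame.

Change measure by keeping the blocks $I_1,\dots,I_K$ uniform and taking the sign pattern to be $X_{I_0}$, where $X\sim\nu_\theta$ is independent of the blocks. Denote the new law by $\PP'$. The density of the frame under $\PP'$ with respect to its old law is $F\omega_\theta$. Hence
\[
F\,\EE\min\{\omega_\theta\pi_\theta,\tau\}\le\EE'\min\{\pi_\theta,1/\omega_\theta\}\le\frac1\beta+\EE'\big[\pi_\theta\ind\{\omega_\theta<\beta\}\big].
\]
We have $\omega_\theta=2^{\,n-\iota_\theta(X;I_0)}$, so $\omega_\theta<\beta$ implies $\iota_\theta(X;[d])\ge n-b\ge n/2$. Given the blocks, $X_{I_0}$ is independent of the other coordinates of $X$. The last expectation is therefore at most
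\[
\PP'\Big(\iota_\theta(X;[d])\ge\frac n2\ \text{ and }\ \min_{1\le j\le K}\iota_\theta(X;I_j)<3R\Big).
\]
Surprisal is additive over coordinates. Each $\iota_\theta(X;\{i\})$ is nonnegative and exceeds $b$ with probability at most $1/\beta$. Fix $X$ for which none exceeds $b$ and the total is at least $n/2$. Then $\iota_\theta(X;I_j)/b$ is a sum of $m$ numbers in $[0,1]$ sampled without replacement. By \eqref{eq:params}, its mean is at least $mn/(2db)\ge6R/b=660K$. By Lemma~\ref{lem:chernoff}, it falls below $3R/b$ with probability at most $e^{-80K}$. Altogether,
\[
F\,\EE\min\{\omega_\theta\pi_\theta,\tau\}\le\frac1\beta+\frac d\beta+Ke^{-80K}\le\frac{d+2}\beta\le\tau.
\]
This proves the lemma. \qed

\section{Auxiliary Lemmas}
\begin{lemma}[\citealt{harris1960}]\label{lem:harris}
Let $f$ and $g$ be functions of finitely many independent Bernoulli variables. If both are nonincreasing, then $\EE[fg]\ge\EE f\,\EE g$. If one is nonincreasing and the other is nondecreasing, then $\EE[fg]\le\EE f\,\EE g$.
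\end{lemma}

\begin{lemma}[Chernoff bound, with Theorem 4 of \citealt{hoeffding1963}]\label{lem:chernoff}
Let $U$ be the sum of a uniform sample without replacement from a finite list of numbers in $[0,1]$. Then $\PP(U<\EE U/2)\le e^{-\EE U/8}$.
\end{lemma}

The following result is used only for the upper bound in Corollary~\ref{cor:tight}. We state it with the ambient dimension in place of the intrinsic dimension.

\begin{theorem}[Theorem 1.1 of \citealt{chen2026}]\label{thm:upper}
Let $\delta,\epsilon\in(0,1)$ and $\lambda\in(0,1]$, and let $\ell=C\log(2d/(\lambda\delta\epsilon))$ for a sufficiently large absolute constant $C$. There is a sampler that makes at most $(\sqrt d+\lambda d)\ell^6$ score queries and has the following guarantee. If $\EE\|X_0\|^2\le d$, $q_t=q_0*N(0,tI_d)$, and the score estimates $\hat s_t$ have error $\epsilon_{\rm sc}^2=\sup_{t\ge\delta}t\,\EE_{q_t}\|\hat s_t-\nabla\log q_t\|^2$, then its output satisfies $\TV(\hat X,X_\delta)\le\epsilon+\epsilon_{\rm sc}\ell^3/\sqrt\lambda$.
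\end{theorem}

\end{document}
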